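# Choice with Boundedly Many Decoys Has Quasi-Polynomial Aggregation Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-dependent aggregators can reproduce arbitrary choice behavior. The standard construction spends several score functions on each violation of independence of irrelevant alternatives, and even simple behavior on $N$ items can have exponentially many violations. We count violations locally instead. An unchosen item is a *decoy* if deleting it from the choice set changes the choice.

We prove that if no set has more than $K$ decoys, then $N^{K^{O(K)}\log N}$ unrestricted scores reproduce the behavior exactly. This holds for every additive mechanism that ignores repeated values, is scale invariant, and has a triple basis. For fixed $K\ge6$, mechanisms that summarize a set by its largest and smallest scores can require $N^{\Omega(\log N)}$ scores. The worst-case dimension of range-weighted aggregation is therefore $N^{\Theta(\log N)}$ for these $K$. We also show that, for fixed $K$, noiseless behavior of this kind can be learned in quasi-polynomial time under any distribution of choice sets.

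The main step is a structure theorem for set functions: if in every set at most $k$ single deletions change the value, then the function is a decision list of width $k^{O(k)}\log N$.

## 1. Introduction

What people pick often depends on options they do not pick. An overpriced subscription that nobody buys can change which of the other plans sells, and a platform that predicts choices must account for such effects. Allowing arbitrary dependence on the offered set makes learning hopeless. The practical question is how large a model must be when the dependence is limited.

Let $\mathcal X$ be a catalog of $N\ge2$ items and $\mathcal S$ the collection of its nonempty subsets. A *choice function* assigns an item $c(s)\in s$ to each choice set $s\in\mathcal S$. It satisfies *independence of irrelevant alternatives* (IIA) if deleting unchosen items never changes the choice. In that case a single score function explains it.

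Ambrus & Rozen (2015) showed that aggregating several scores in a set-dependent way can explain any choice function, using five more scores for each violation of IIA. Rosenfeld, Oshiba & Singer (2020) turned this into a learning framework, in which $5j+1$ scores serve $j+1$ regions of $\mathcal S$. Both bounds grow with a count taken over all of $\mathcal S$. Such a count can be exponential in $N$ even if only one or two items exert any influence in each set. We use a measure that looks at one set at a time.

**Definition 1** (Decoy). *An item $z\in s\setminus\{c(s)\}$ is a **decoy** in $s$ if $c(s\setminus\{z\})\ne c(s)$. The class $\mathcal C_K$ consists of the choice functions with at most $K$ decoys in every set.*

The class $\mathcal C_0$ is exactly IIA. Membership in $\mathcal C_K$ assumes no decision procedure. Decoys may vary from set to set, and no condition is imposed on deleting several items together. We ask whether this local restriction forces a small aggregator, and make the following contributions.

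- **Quasi-polynomial dimension.** For fixed $K$, every $c\in\mathcal C_K$ is reproduced by $N^{O(\log N)}$ unrestricted scores. The mechanism can be any additive one that ignores repeated values, is scale invariant, and has a triple basis (Theorem 1).
- **A structure theorem.** Each such $c$ follows a ranked list of reasons, where a reason is the joint presence of $O(\log N)$ items (Theorem 2).
- **A matching lower bound.** An explicit member of $\mathcal C_6$ needs $N^{\Omega(\log N)}$ scores to be reproduced exactly by mechanisms based on the largest and smallest score. This holds even if the mechanisms are fitted to the behavior (Theorem 3).
- **Distribution-free learning.** For fixed $K$, polynomially many examples suffice to compete with $\mathcal C_K$. With noiseless data, an accurate aggregator can be found using quasi-polynomial time and samples (Theorem 4).

**Paper organization.** Section 2 defines the model and gives examples. Section 3 states the results and explains their proofs, and Section 4 discusses what remains open. Complete proofs are in the appendices.

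### 1.1 Related material

Decoy effects were documented by Huber et al. (1982). Our use of the word is broader, since we require no dominance relation. Choice governed by one reference item has been axiomatized by Kıbrıs et al. (2023). Kalai et al. (2002) explain any choice function with $N-1$ rankings, but allow an arbitrary assignment of sets to rankings. For a fixed aggregation mechanism, we know of no earlier subexponential bound for $\mathcal C_K$ with $K\ge2$. Recent universality results for other architectures also use exponential size to cover all choice functions (Xiao & Jia, 2026).

Another line of work truncates context effects at a chosen interaction order (Batsell & Polking, 1985; Seshadri et al., 2019; Zhang et al., 2025). There, low order is a modeling assumption. We derive logarithmic order from Definition 1.

The number of decoys is a one-sided form of the *sensitivity* of a Boolean function. Huang (2019) proved that functions of low sensitivity have shallow decision trees. His theorem counts insertions as well as deletions, so it does not apply here: even under IIA, $N-1$ different insertions can change the choice. Gopalan et al. (2016) reconstruct low-sensitivity functions from small sets by majority vote, an argument we reuse for sample complexity. The closest structural result we know is by Knop et al. (2021). They bound one-sided certificates in terms of one-sided *block* sensitivity and the logarithm of the number of monomials. That number can be exponential in $N$ in our setting. Theorem 2 needs neither quantity.

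## 2. Model

An *aggregator* of dimension $\ell$ combines score functions $f_1,\dots,f_\ell:\mathcal X\to\mathbb R$ through a *mechanism* $\psi$:
$$
g(x|s)=\sum_{i=1}^{\ell}\psi\big(f_i(x),f_i(s)\big),\qquad f_i(s)=\{f_i(x'):x'\in s\}. \tag{1}
$$
Here $f_i(s)$ is a set, so repeated values count once. As in Ambrus & Rozen (2015), scores are unrestricted; equivalently, they are linear in one-hot features. We say that $g$ *rationalizes* $c$ if $c(s)$ is the unique maximizer of $g(\cdot|s)$ on every $s$.

### 2.1 Mechanisms

**Definition 2.** *A mechanism is **admissible** if it has the following two properties.*

1. Scale invariance: *there is an unbounded positive function $\xi$ with $\psi(\alpha t,\alpha U)=\xi(\alpha)\psi(t,U)$ for all $\alpha>0$.*
2. Triple basis: *some $\nu$ scores on three items $x_1,x_2,x_3$ give an aggregator that strictly prefers $x_1$ in $\{x_1,x_2\}$ and is indifferent in every other set.*

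*A mechanism is **extremal** if $\psi(t,U)$ depends only on $t$, $\max U$ and $\min U$.*

Ambrus & Rozen (2015) obtain $\nu=5$ for the non-degenerate scale-invariant mechanisms in their framework. Our running example is *range weighting*,
$$
\psi(t,U)=(\max U-\min U)^\rho\,t,\qquad\rho>0,
$$
which Rosenfeld et al. (2020) trace to Tversky (1969). It is both admissible and extremal. The minimum-reference and midrange-reference models of Kivetz et al. (2004) are also extremal.

### 2.2 Behavior with few decoys

The following examples show the range of $\mathcal C_K$.

- *Reference dependence.* The most conspicuous item, in a fixed order, determines which ranking is maximized. Only that item can be a decoy.
- *Limited attention.* An arbitrary choice function is applied to the first $K+1$ available items in a fixed order. There are at most $K$ decoys.
- *Extremal aggregation.* A choice function rationalized by an extremal aggregator of dimension $\ell$ lies in $\mathcal C_{2\ell}$. Indeed, a decoy must be the unique maximizer or minimizer of some score.
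- *Comparable pairs.* Rank $x$ first and $y$ second, and split the other items into pairs. Choose the highest-ranked item, except that $y$ beats $x$ when the set contains no complete pair. There are at most two decoys.

In the last example, every set made of $x$, $y$ and one item from each pair is a maximal violation of IIA. There are $2^{(N-2)/2}$ such sets, so counting violations already gives an exponential bound on $\mathcal C_2$.

## 3. Theoretical Analysis

Let examples $(s,y)$, with $y\in s$, be drawn from an arbitrary distribution $D$. For a choice function or an aggregator, $\varepsilon(\cdot)$ denotes the probability of predicting an item other than $y$. We first bound the dimension needed to compete with $\mathcal C_K$, then give a lower bound, and then consider learning. Unless $K$ is said to be fixed, all constants in asymptotic notation are absolute.

### 3.1 Approximation error

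Small extremal aggregators have few decoys. Our main result is a converse.

**Theorem 1.** *Let $K\ge2$ and let $\psi$ be admissible. Every $c\in\mathcal C_K$ is rationalized by an aggregator with mechanism $\psi$ and dimension at most*
$$
\ell=\nu\,(2N)^{\omega},\qquad \omega=K^{O(K)}\log N .
$$
*Consequently, the class $\mathcal G$ of these aggregators satisfies, for every $D$,*
$$
\min_{g\in\mathcal G}\varepsilon(g)\le\min_{c\in\mathcal C_K}\varepsilon(c).
$$

The proof passes through a representation suggested by reason-based choice (Shafir et al., 1993). It is a decision list in the sense of Rivest (1987).

**Definition 3** (Reason list). *A **reason list** of width $\omega$ is a sequence of pairs $(B_t,y_t)$, where the $B_t$ are distinct sets of at most $\omega$ items and $y_t\in B_t$. From $s$ it chooses $y_t$ for the first $t$ with $B_t\subseteq s$.*

The existence of narrow lists follows from a general fact about set functions. For a function $F$ on $2^{\mathcal X}$, call $z\in S$ *pivotal* in $S$ if $F(S\setminus\{z\})\neq F(S)$.

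**Theorem 2.** *Let $k\ge2$, and let $F$ be a function on $2^{\mathcal X}$, with any range, such that every set has at most $k$ pivotal elements. For every nonempty family $\mathcal R\subseteq2^{\mathcal X}$ there is a set $H$ of size at most $k^{O(k)}\log N$ such that some member of $\mathcal R$ contains $H$, and $F$ is constant on the members that do.*

*In particular, for $K\ge2$ every $c\in\mathcal C_K$ is a reason list of width $\omega=K^{O(K)}\log N$.*

The pivotal elements of a set need not explain its value. A set may have none, and still change value after many deletions. The proof in Appendix A therefore builds a *random* explanation. A fixed-point argument gives a small random set whose value is rarely changed by any fixed $k$ items. The key lemma shows that enlarging this set by a factor $O(k)$ roughly squares the probability of a change. Iterating gives explanations whose size is independent of $N$ and that withstand additions as large as themselves. Competing explanations can then be eliminated in logarithmically many rounds.

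### 3.2 A matching lower bound

For fixed $K$, a member of $\mathcal C_K$ can be described with polynomially many bits (Appendix C). One might therefore expect polynomially many scores to suffice. For extremal mechanisms they do not.

**Theorem 3.** *Let $N$ be sufficiently large and $6\le K\le\sqrt N$. There is an explicit $c\in\mathcal C_K$ with the following property. Suppose an aggregator rationalizes $c$, possibly with a different mechanism in each term of Eq. (1). Suppose also that in each term, either the mechanism is extremal or the score takes at most $2\log_2N$ values. Then its dimension is $N^{\Omega(K\log N)}$.*

The example is a recursive game of rock–paper–scissors among types of items (Appendix B).

The same results determine the interaction order needed for $\mathcal C_K$. A model has *order $p$* if its scores have the form
$$
g(x|s)=\sum_{B\subseteq s\setminus\{x\},\ |B|\le p}v(x|B).
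$$

**Corollary 1.** *Fix $K\ge6$ and let $N\to\infty$.*

1. *For every admissible extremal mechanism, including range weighting, the dimension needed to rationalize all of $\mathcal C_K$ is $N^{\Theta(\log N)}$.*
2. *The order needed to rationalize all of $\mathcal C_K$ is $\Theta(\log N)$.*

### 3.3 Estimation error

The next result makes no assumption on which sets are offered or how large they are.

**Theorem 4.** *Let $K\ge2$, let $\psi$ be admissible, and let $\mathcal G$ and $\omega$ be as in Theorem 1. Given $m$ independent examples from $D$, each of the following holds with probability at least $1-\delta$.*

1. *An aggregator $\hat g\in\mathcal G$ that rationalizes an empirical risk minimizer over $\mathcal C_K$ satisfies*
$$
\varepsilon(\hat g)\le\min_{c\in\mathcal C_K}\varepsilon(c)+\sqrt{\frac{2N^{2K+2}\ln(2K+2)+2\ln(2/\delta)}{m}} .
$$
2. *If $y=c(s)$ for some $c\in\mathcal C_K$, a greedy algorithm running in time $\mathrm{poly}(N^\omega,m)$ finds a reason list, and hence an aggregator $\hat g\in\mathcal G$, with*
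$$
\varepsilon(\hat g)\le\frac{(\omega+2)N^\omega\ln N+\ln(1/\delta)}{m}.
$$

The first bound is a counting argument and comes with no efficient algorithm. The second uses Theorem 2 to show that Rivest's greedy algorithm never gets stuck.

## 4. Conclusions

A bound on the number of decoys in each set forces global structure on a choice function. For fixed $K\ge6$ and admissible extremal mechanisms, the resulting dimension is $N^{\Theta(\log N)}$.

Three questions remain. First, the coefficient of $\log N$ in the exponent lies between $\Omega(K)$ and $K^{O(K)}$. Polynomial dependence on $k$ in Theorem 2 would, together with Simon's (1983) bound on the number of relevant variables, give a new proof of the sensitivity conjecture. Second, Theorem 3 concerns exact rationalization and does not rule out smaller aggregators with small error. Third, the mean-pooled networks used by Rosenfeld et al. (2020) depend on multiplicities, so they fall outside Eq. (1) and our bounds do not cover them.

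## A. Approximation Error

We first convert reason lists into aggregators. We then introduce the random sets used in the proof, and prove Theorems 2 and 1 in that order.

### A.1. From triple bases to reason lists

Range weighting is scale invariant with $\xi(\alpha)=\alpha^{\rho+1}$. It has the triple basis
$$
(0,1,2),\quad(1,2,0),\quad(0,2,1),\quad(2,0,0),\quad(2,0,2).
$$
All five vectors have range $2$ and their sum is $(5,5,5)$, so the full set is tied. The score differences in $\{x_1,x_3\}$ and $\{x_2,x_3\}$ vanish. In $\{x_1,x_2\}$ the difference is $2^{\rho+1}-2>0$.

**Lemma 1.** *Let $\psi$ be admissible. A choice function given by a reason list of width $\omega$ is rationalized by an aggregator of dimension at most $\nu(2N)^\omega$.*

*Proof.* We use the basic module of Ambrus & Rozen (2015). Fix an item $y$ and a set $C\not\ni y$. In a triple basis, give $y$ the scores of $x_1$, give the items of $C$ the scores of $x_3$, and give all other items the scores of $x_2$. Since repeated values are ignored, the resulting aggregator equals
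$$
\gamma\,\mathbf 1\{x=y\}\,\mathbf 1\{s\cap C=\emptyset\}
$$
up to a term depending only on $s$. Here $\gamma>0$ is the margin of the triple basis. Exchanging the roles of $x_1$ and $x_2$ gives the negative of this function, again up to such a term.

For $y\in B\cap s$, inclusion–exclusion gives
$$
\mathbf 1\{B\subseteq s\}=\sum_{C\subseteq B\setminus\{y\}}(-1)^{|C|}\,\mathbf 1\{s\cap C=\emptyset\}.
$$
Hence at most $\nu2^\omega$ scores produce $\gamma\mathbf 1\{x=y_t\}\mathbf 1\{B_t\subseteq s\}$. Multiply these scores by $\alpha_t$, chosen from the end of the list backwards so that $\xi(\alpha_t)>\sum_{t'>t}\xi(\alpha_{t'})$. The first applicable reason then outweighs all later ones together. The list has at most $N^\omega$ entries. ∎

### A.2. Completions and random sets

Fix $F$ and $k$ as in Theorem 2.

**Definition 4.** *Let $\mathcal A$ be a family of sets. An element $z$ of a member $W$ is **critical** if $W\setminus\{z\}\notin\mathcal A$. The family is **$\kappa$-stable** if each member has at most $\kappa$ critical elements. A **completion** of $U$ in $\mathcal A$ is a set $Z$, disjoint from $U$, such that $U\cup Z\in\mathcal A$ and every element of $Z$ is critical in $U\cup Z$.*

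**Lemma 2.** *If $\mathcal A$ is $\kappa$-stable and $U\subseteq W\in\mathcal A$, then $U$ has a completion contained in $W$. Every completion has at most $\kappa$ elements.*

*Proof.* Take an inclusion-minimal $Z\subseteq W\setminus U$ with $U\cup Z\in\mathcal A$. The size bound follows from stability. ∎

We use three kinds of stable families.

- For any value $y$, the families $\{W:F(W)=y\}$ and $\{W:F(W)\ne y\}$ are $k$-stable.
- For any set $R$, the family $\{W:F(W\cup R)\ne F(W)\}$ is $2k$-stable, since a critical element is pivotal in $W$ or in $W\cup R$.
- If $\mathcal A$ is $\kappa$-stable, so is $\mathcal A^V=\{W:W\cup V\in\mathcal A\}$.

Now fix $T\subseteq\mathcal X$. Let $\mathcal P$ be the family of subsets of $T$ of size at most $k$, and let $\pi$ be a distribution on $\mathcal P$. A *piece* $P$ is obtained by drawing $R\sim\pi$ and keeping each of its elements independently with probability $1/k$. Since $1-1/k\ge1/k$ and $(1-1/k)^{k-1}\ge1/e$,
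$$
\Pr[P=Z\mid R]\ge k^{-k}\ \text{ for }Z\subseteq R,\qquad
\Pr[P\supseteq Z]\le e\Pr[P=Z]\ \text{ for }Z\ne\emptyset. \tag{2}
$$
Let $U_j$ be the union of $j$ independent pieces, and define
$$
\phi(j)=\max_{R\in\mathcal P}\ \Pr\big[F(U_j\cup R)\ne F(U_j)\big].
$$
If adding $V$ changes the value of $U_j$, then by Lemma 2 so does adding some nonempty subset of $V$ of size at most $k$. There are at most $|V|^k$ such subsets. Thus, for every fixed $V\subseteq T$,
$$
\Pr\big[F(U_j\cup V)\ne F(U_j)\big]\le|V|^k\phi(j). \tag{3}
$$
By conditioning, Eq. (3) also applies to a random $V$ independent of $U_j$, with $|V|$ replaced by an upper bound.

### A.3. Proof of Theorem 2

Lemma 3 makes $\phi$ small at one scale, and Lemma 4 shows that it then decays rapidly. Lemma 5 extracts an explanation of bounded size. The last step turns these explanations into the set $H$.

The first lemma combines the symmetry argument of Gärtner & Welzl (2001) with a finite case of the minimax inequality of Fan (1972).

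**Lemma 3.** *For every $j\ge1$ there is a distribution $\pi$ with $\phi(j)\le k^{k+1}/j$.*

*Proof.* Put $\eta=k^{k+1}/j$ and $\Phi(\pi,R)=\Pr[F(U_j\cup R)\ne F(U_j)]$. We first show that for every $\pi$,
$$
\sum_{R}\pi(R)\Phi(\pi,R)\le\eta. \tag{4}
$$
Draw $R\sim\pi$ and form a $(j+1)$-st piece from it. Suppose that adding $R$ changes the value of $U_j$. Lemma 2 gives a nonempty $Z\subseteq R\setminus U_j$ whose elements are all pivotal in $U_j\cup Z$. By Eq. (2), the new piece equals $Z$ with conditional probability at least $k^{-k}$.

When this happens, the new piece contains a pivotal element of $U_{j+1}$ that lies in no other piece. At most $k$ of the $j+1$ pieces have this property. By symmetry, the last one has it with probability at most $k/(j+1)$. This proves Eq. (4).

Let $a_\pi(R)=\max\{\Phi(\pi,R)-\eta,0\}$. The map
$$
\pi\mapsto\frac{\pi+a_\pi}{1+\sum_Ra_\pi(R)}
$$
is continuous on the simplex, so it has a fixed point by Brouwer's theorem. If $a_\pi\ne0$ at that point, then $\pi$ is proportional to $a_\pi$. Every $R$ in its support would then have $\Phi(\pi,R)>\eta$, contradicting Eq. (4). ∎

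The next lemma is the core of the argument. It is in the spirit of sharp-threshold theorems for events that no small set can boost (Friedgut, 1999; Keevash et al., 2024). Stability allows a direct proof.

**Lemma 4** (Squaring). *Let $L=8k+2$. There is a number $1\le\Gamma\le k^{O(k)}$, depending only on $k$, such that for all $\pi$ and all $j\ge1$,*
$$
\phi(Lj)\le\Gamma\,\phi(j)^2.
$$

*Proof.* Fix $R\in\mathcal P$. Put $\kappa=2k$ and $\mathcal A=\{W:F(W\cup R)\ne F(W)\}$. Split $Lj$ independent pieces into three groups, of sizes $j$, $j$ and $J=4\kappa j$. Call their unions $U$, $U'$ and $Y$. Let $E$ be the event that $U\cup Z\in\mathcal A$ for some $Z\subseteq Y$. Define $E'$ in the same way for $U'$.

**Step 1: reduction to two completions.** We claim that
$$
\Pr[U_{Lj}\in\mathcal A]\le2\Pr[E\cap E']. \tag{5}
$$
Fix $Lj$ pieces whose union is in $\mathcal A$, and assign them to the groups uniformly at random. Given the first group, Lemma 2 supplies a completion of $U$ that is covered by at most $\kappa$ of the remaining pieces. Each of these falls in the second group with probability $j/(j+J)\le1/(4\kappa)$. If none does, $E$ holds. So $E$ fails with probability at most $1/4$, and the same is true of $E'$. Averaging over the pieces proves Eq. (5).

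**Step 2: counting completions.** Let $P_1,\dots,P_J$ be the pieces of the third group. A *placement* of $Z$ is a map $\sigma:Z\to[J]$ with $z\in P_{\sigma(z)}$ for all $z\in Z$. Let $M(Z)$ be the expected number of placements, so that $\Pr[Z\subseteq Y]\le M(Z)$. For a $\kappa$-stable family $\mathcal B$, let $p_{\mathcal B}(Z)$ be the probability that $Z$ is a completion of $U$ in $\mathcal B$. We claim that
$$
\sum_ZM(Z)\,p_{\mathcal B}(Z)\le(1+4e\kappa)^\kappa\max_{0\le d\le\kappa}\Pr[U_{j+d}\in\mathcal B]. \tag{6}
$$
Group the maps $\sigma$ by the partition of $Z$ into their nonempty fibers. By Eq. (2),
$$
M(Z)\le\sum_{\{Z_1,\dots,Z_d\}\text{ partition of }Z}(eJ)^d\prod_{i=1}^d\Pr[P=Z_i].
$$
The left side of Eq. (6) is therefore at most $\sum_{d=0}^\kappa(eJ)^dq_d/d!$. Here $q_d$ is the probability that $d$ fresh pieces are nonempty, are pairwise disjoint, and together form a completion of $U$ in $\mathcal B$.

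On that event, the union of all $j+d$ pieces lies in $\mathcal B$, and each fresh piece contains a critical element belonging to no other piece. At most $\kappa$ pieces can contain such an element. By symmetry,
$$
q_d\le\frac{\binom\kappa d}{\binom{j+d}d}\Pr[U_{j+d}\in\mathcal B]
\le\binom\kappa d\frac{d!}{j^d}\Pr[U_{j+d}\in\mathcal B].
$$
Summing over $d$ proves Eq. (6).

Now take $\mathcal B=\mathcal A^V$, where $V\subseteq T$ and $|V|\le\kappa$. If $U_{j+d}\in\mathcal A^V$, then one of the sets $U_{j+d}\cup V$ and $U_{j+d}\cup V\cup R$ has a value different from $F(U_j)$. Each is the union of $U_j$ with an independent set of at most $\kappa k+\kappa+k$ elements. Eqs. (3) and (6) give
$$
\sum_ZM(Z)\,p_{\mathcal A^V}(Z)\le\theta:=2(1+4e\kappa)^\kappa(\kappa k+\kappa+k)^k\,\phi(j). \tag{7}
$$

**Step 3: one completion gives little help to the other.** Fix $V_0\subseteq T$ with $|V_0|\le\kappa k$. We claim that
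$$
\Pr\big[U'\cup Z\in\mathcal A\text{ for some }Z\subseteq Y\cup V_0\big]\le(\kappa k+1)^\kappa\,\theta. \tag{8}
$$
By Lemma 2 we may assume $|Z|\le\kappa$. Put $V=Z\cap V_0$. Then $U'\cup(Z\setminus V_0)\in\mathcal A^V$, so $U'$ has a completion in $\mathcal A^V$ that is contained in $Y$. For each fixed $V$ this has probability at most $\theta$, by Eq. (7) and the independence of $U'$ and $Y$. There are at most $(\kappa k+1)^\kappa$ possible sets $V$, which proves Eq. (8).

On $E$, the set $U$ has a completion in $\mathcal A$ contained in $Y$. Since $U$ is independent of $(U',Y)$,
$$
\Pr[E\cap E']\le\sum_Zp_{\mathcal A}(Z)\sum_{\sigma:Z\to[J]}\Pr[\sigma\text{ is a placement, and }E'].
$$
Only sets with $|Z|\le\kappa$ contribute. Condition on the pieces in the image of $\sigma$, and call their union $V_0$. These pieces determine whether $\sigma$ is a placement, and $|V_0|\le\kappa k$. The other pieces of the third group remain independent. Padding them back to $J$ pieces can only make $E'$ more likely, so Eq. (8) bounds the conditional probability of $E'$. Hence
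$$
\Pr[E\cap E']\le(\kappa k+1)^\kappa\theta\sum_ZM(Z)p_{\mathcal A}(Z)\le(\kappa k+1)^\kappa\theta^2.
$$
With Eq. (5), this proves the lemma for
$$
\Gamma=8(\kappa k+1)^\kappa(1+4e\kappa)^{2\kappa}(\kappa k+\kappa+k)^{2k}. \qquad∎
$$

**Lemma 5.** *There is an integer $k\le b\le k^{O(k)}$, depending only on $k$, with the following property. Every $T\subseteq\mathcal X$ has a random subset $B$ of size at most $b$ such that*
$$
\Pr[F(B\cup V)\ne F(T)]\le\tfrac1{10}\qquad\text{for every }V\subseteq T\text{ with }|V|\le b.
$$

*Proof.* Let $j_0=\lceil2\Gamma k^{k+1}\rceil$ and $j_i=L^ij_0$. Choose $\pi$ by Lemma 3 at $j_0$, so that $\Gamma\phi(j_0)\le1/2$. Lemma 4 and induction give
$$
\phi(j_i)\le\Gamma\phi(j_i)\le2^{-2^i}.
$$
Build all the sets $U_j$ from one infinite sequence of pieces. By Eq. (3),
$$
\Pr[F(U_{j_{i+1}})\ne F(U_{j_i})]\le a_i:=(kj_{i+1})^k\,2^{-2^i}.
$$
Let $I$ be the first index with $a_I\le1/30$. Since $\log j_i=O((k+i)\log k)$, we have $I=O(\log k)$ and $j_I\le k^{O(k)}$. For $i\ge I$,
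$$
a_{i+1}/a_i=L^k2^{-2^i}\le a_I\le1/30,
$$
so $\sum_{i\ge I}a_i\le2/30$.

Eq. (3) with $V=T$ shows that $\Pr[F(U_{j_i})\ne F(T)]\to0$ as $i\to\infty$. A union bound along the sequence therefore gives $\Pr[F(U_{j_I})\ne F(T)]\le2/30$.

Take $B=U_{j_I}$ and $b=kj_I$. For $|V|\le b$, Eq. (3) bounds $\Pr[F(B\cup V)\ne F(B)]$ by $b^k\phi(j_I)\le a_I\le1/30$. Adding the two bounds proves the lemma. ∎

It matters that the same $b$ bounds both $B$ and $V$, because explanations can then be tested against one another. The last step combines the halving idea of Yannakakis (1991) with multiplicative weights (Littlestone & Warmuth, 1994).

*Proof of Theorem 2.* A *candidate* is a pair $(B,y)$, where $|B|\le b$ and $y$ is a value of $F$. By Lemma 2, each value is attained on a set of size at most $k\le b$. So there are at most $(N+1)^{2b}$ candidates. A *duel* is an ordered pair of candidates with different values.

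We select sets $B_1,B_2,\dots$ of size at most $b$, maintaining that $H_t=B_1\cup\dots\cup B_t$ lies in some member of $\mathcal R$. We start from $H_0=\emptyset$ and use the following terms.

- A candidate $(B,y)$ *errs against* $V$ if $F(B\cup V)\ne y$.
- After $t$ rounds, a candidate $(B,y)$ is *live* if $H_t\cup B$ lies in some member of $\mathcal R$.
- A duel with two live candidates has weight $2^{-u}$, where $u$ is their total number of errors against $B_1,\dots,B_t$. Every other duel has weight zero.

Initially the total weight is at most $(N+1)^{4b}$. A candidate that stops being live never becomes live again.

Suppose $F$ is not yet constant on the members of $\mathcal R$ that contain $H_t$. Then some duel has positive weight, for instance one whose two sets are empty. Draw two duels independently, with probabilities proportional to their weights. Of the four pairs consisting of one candidate from each, at least two have different values. For each such pair $(B,y),(B',y')$, the value $F(B\cup B')$ cannot equal both $y$ and $y'$. So at least one of the two candidates errs against the other's set.

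By symmetry, the candidates of the first duel make at least one error in expectation against the two sets of the second. Hence some live candidate has a set against which a random duel makes at least $1/2$ errors in expectation. Let $B_{t+1}$ be this set. Since the candidate is live, $H_{t+1}$ lies in a member of $\mathcal R$. Because $2^{-u}\le1-3u/8$ for $u\in\{0,1,2\}$, the total weight is multiplied by at most $13/16$.

Suppose that after $t$ rounds two members $T,T'\in\mathcal R$ contain $H_t$ and have different values. By Lemma 5 and averaging, some candidate $(B,F(T))$ with $B\subseteq T$ errs against at most $t/10$ of the selected sets. The same holds for $T'$. Both candidates are live, so their duel has weight at least $2^{-t/5}$. Therefore
$$
2^{-t/5}\le(N+1)^{4b}(13/16)^t .
$$
Since $2^{1/5}\cdot13/16<0.94$, this forces $t<70\,b\ln(N+1)$. The process thus stops with a set $H$ of size $O(b^2\log N)$, which proves the first statement.

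For $c\in\mathcal C_K$, let $F=c$ on $\mathcal S$ and give $\emptyset$ a new value. Only the chosen item and the decoys can be pivotal, so we may take $k=K+1$. Start with $\mathcal R=\mathcal S$. Find $H$, and let $y$ be the common choice from the members containing it. All these members contain $y$. Append $(H\cup\{y\},y)$ to the list, remove these members from $\mathcal R$, and repeat until $\mathcal R$ is empty. The result is a reason list for $c$ of the claimed width. ∎

### A.4. Proof of Theorem 1

Apply Lemma 1 to the list given by Theorem 2. An aggregator that rationalizes $c$ has the same error as $c$ under every $D$, which gives the inequality. ∎

## B. Lower Bound

We construct a set function with at most three pivotal elements whose sign no low-degree polynomial can match. We then embed it in a choice function. A random restriction, in the manner of Krause & Pudlák (1997), turns any small aggregator into a low-degree polynomial.

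### B.1. Recursive rock–paper–scissors

Call the elements of $\mathbb Z_3^h$ *types*. A type $u$ *beats* $v$ if $v_i=u_i+1$ at the first coordinate $i$ where they differ. Of any two distinct types, exactly one beats the other. A *winner* of $V\subseteq\mathbb Z_3^h$ is a member that beats all other members. Let $G_h(V)=+1$ if $V$ has a winner whose last coordinate is $0$, and let $G_h(V)=-1$ otherwise.

**Lemma 6.** *Every $V$ has at most three pivotal elements for $G_h$.*

*Proof.* If $V$ has a winner, only the winner can be pivotal. Otherwise, deleting a pivotal $u$ creates a winner $v$, and $u$ is the only member of $V$ that beats $v$. Distinct $u$ give distinct $v$. If $d$ members are each beaten exactly once, counting the contests among them gives $\binom d2\le d$. Hence $d\le3$. ∎

**Lemma 7.** *There are distributions $\lambda_h^+$ and $\lambda_h^-$ on sets that have a winner, such that $G_h=\pm1$ on the support of $\lambda_h^\pm$ and*
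$$
\Pr_{V\sim\lambda_h^+}[I\subseteq V]=\Pr_{V\sim\lambda_h^-}[I\subseteq V]\qquad\text{whenever }|I|<h.
$$

*Proof.* For $h=1$, take the point masses at $\{0\}$ and $\{1\}$.

For a sign $\sigma$, define $\lambda_{h+1}^\sigma$ as follows. Independently draw a uniform $a\in\mathbb Z_3$, a set $V\sim\lambda_h^\sigma$, and a set $V'\sim\lambda_h^{-\sigma}$. Output
$$
(\{a\}\times V)\cup(\{a+1\}\times V').
$$
Its winner is the winner of $V$ with prefix $a$, so its value is $\sigma$.

Write $p^\sigma(I)=\Pr_{V\sim\lambda_h^\sigma}[I\subseteq V]$. Consider $I\subseteq\mathbb Z_3^{h+1}$ with $1\le|I|\le h$.

- If $I$ uses all three first coordinates, it is never contained in the output.
- If $I=\{a\}\times I'$, it is contained with probability $(p^\sigma(I')+p^{-\sigma}(I'))/3$.
- Otherwise $I=(\{a\}\times I')\cup(\{a+1\}\times I'')$ for a unique $a$, with $1\le|I'|,|I''|<h$. It is contained with probability $p^\sigma(I')p^{-\sigma}(I'')/3$.

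In each case the probability is independent of $\sigma$, in the last case by induction. ∎

### B.2. Proof of Theorem 3

**The choice function.** Let $q=\lfloor K/6\rfloor$, and let $h$ be the largest integer with $2+2q\cdot27^h\le N$. Since $K\le\sqrt N$, we have $h=\Theta(\log N)$, and we may assume $h\ge3$.

Take $q$ disjoint copies of $\mathbb Z_3^h$. Give each of the $q3^h$ types $n=9^h$ *bundles*. Each bundle is a pair of items, and all bundles are disjoint. Two further items are called $x$ and $y$. Any remaining items belong to no bundle.

A type is *available* in $s$ if $s$ contains one of its bundles. Let $G(s)$ be the product, over the $q$ copies, of $G_h$ evaluated on the available types. Order the items with $x$ first and $y$ second. Define $c(s)$ to be the first item of $s$, except that $c(s)=y$ when $x,y\in s$ and $G(s)=-1$.

Only a set containing both $x$ and $y$ can have decoys, and neither $x$ nor $y$ is one. Deleting a decoy must make a pivotal type unavailable. For a given type, at most two single deletions do so. By Lemma 6, there are at most $6q\le K$ decoys.

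**A degree bound.** Let $z\in\{0,1\}^{q3^h}$ record which types are available, and view $G$ as a function of $z$. Let $\Delta$ be the $q$-fold product of the signed measure $\lambda_h^+-\lambda_h^-$. It is nonzero and has the sign of $G$ on its support.

A monomial of degree less than $qh$ uses fewer than $h$ variables from some copy. By Lemma 7, it integrates to zero against $\Delta$. A polynomial with the sign of $G$ everywhere has a positive integral, so its degree is at least $qh$.

**The form of an aggregator.** Let $g$ rationalize $c$ and satisfy the hypotheses of the theorem. On sets containing $x$ and $y$, the difference $g(x|s)-g(y|s)$ has the sign of $G(s)$. We claim that it is a linear combination of at most $\ell N^2$ functions of the form $\mathbf 1\{s\cap C=\emptyset\}$.

The contribution of an extremal term depends only on $\min f_i(s)$ and $\max f_i(s)$. By Möbius inversion, it is a combination of the at most $N^2$ indicators $\mathbf 1\{f_i(s)\subseteq[\alpha,\beta]\}$ with $\alpha,\beta\in f_i(\mathcal X)$. The contribution of any other term is a combination of the indicators $\mathbf 1\{f_i(s)\subseteq Q\}$ with $Q\subseteq f_i(\mathcal X)$. There are at most $2^{2\log_2N}=N^2$ of these. All these indicators have the claimed form.

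**A random restriction.** Independently for each type, select one of its bundles uniformly, and draw one uniformly random item from each of its other bundles. Let $s(z)$ consist of $x$, $y$, all drawn items, and the selected bundle of each type $v$ with $z_v=1$. The available types of $s(z)$ are exactly those recorded by $z$.

Fix $C$. If $C$ contains a drawn item, then $\mathbf 1\{s(z)\cap C=\emptyset\}$ is identically zero. Otherwise it equals $\prod_{v\in I}(1-z_v)$, where $I$ is the set of types whose selected bundle meets $C$.

Suppose $C$ meets $t$ bundles of type $v$. The probability that $v\in I$ and that no item drawn for $v$ lies in $C$ is at most
$$
\frac tn\,2^{1-t}\le\frac1n .
$$
These events are independent across types. Hence the restricted indicator is nonzero and has degree at least $qh$ with probability at most
$$
\binom{q3^h}{qh}n^{-qh}\le\Big(\frac{e\,3^h}{h\,9^h}\Big)^{qh}\le3^{-qh^2}.
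$$
If $\ell N^2<3^{qh^2}$, some restriction makes $g(x|s(z))-g(y|s(z))$ a polynomial of degree less than $qh$. This contradicts the degree bound. Therefore
$$
\ell\ge3^{qh^2}/N^2=N^{\Omega(K\log N)}. \qquad∎
$$

### B.3. Proof of Corollary 1

The first part combines Theorems 1 and 3.

For the second, a reason list of width $\omega$ is rationalized by the score
$$
\sum_t2^{-t}\,\mathbf 1\{x=y_t\}\,\mathbf 1\{B_t\subseteq s\},
$$
which has order at most $\omega-1$. Conversely, apply any of the restrictions above to a model of order $p$ that rationalizes the choice function of Section B.2. The presence of each item is either constant or equal to one variable $z_v$. The score difference is therefore a polynomial of degree at most $p$, and so $p\ge qh$. ∎

## C. Estimation Error

*Proof of Theorem 4.* For the first part we use the majority argument of Gopalan et al. (2016). Let $c\in\mathcal C_K$ and $|s|>2K+2$. At most $K+1$ single deletions change $c(s)$, so $c(s)$ is the strict majority of the values $c(s\setminus\{z\})$, $z\in s$. By induction, $c$ is determined by its values on sets of size at most $2K+2$. Thus
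$$
\ln|\mathcal C_K|\le N^{2K+2}\ln(2K+2).
$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ an empirical risk minimizer has excess error at most $\sqrt{2\ln(2|\mathcal C_K|/\delta)/m}$. Theorem 1 provides an aggregator in $\mathcal G$ that rationalizes it.

For the second part, run the greedy algorithm of Rivest (1987). Search for a set $B$ of at most $\omega$ items and an item $y\in B$ such that some remaining example contains $B$, and every remaining example containing $B$ has choice $y$. Such a pair exists by Theorem 2, applied to the family of remaining choice sets. Append the pair to the list, delete those examples, and repeat.

Once no examples remain, append all unused singletons so that the list is defined on every set. The running time is $\mathrm{poly}(N^\omega,m)$, and the list is consistent with the sample.

There are at most $(N^{\omega+1}+1)^{N^\omega}\le N^{(\omega+2)N^\omega}$ reason lists of width $\omega$. A list with error greater than $\eta$ is consistent with the sample with probability at most $e^{-\eta m}$. A union bound gives the stated error, and Lemma 1 converts the list into a member of $\mathcal G$. ∎
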